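# When Can Selection Bias Reverse Cause and Effect? A Classification for Location-Scale Models with Light Weibull-Type Noise under Selection Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification of causal effects from a selected sample usually starts from a known causal order. We ask when the order can itself be recovered, if the selection probability is an unknown function of all variables that is only required to be bounded away from zero. We work in the class of location-scale models with continuous mechanisms and unknown noise laws whose tails are of Weibull type with exponents above one. For two variables we classify all models whose direction is not identifiable in this class. Up to a bounded factor, their law is Gaussian or lies in one explicit finite-dimensional family. The classification changes at the Gaussian tail exponent, below which selection creates new reversible mechanisms. For any number of variables, the graph, the mechanisms and all individual causal effects are identified if no edge is exceptional in this sense. Population effects follow from the law of any baseline variables, together with either exponential-polynomial noise or unbiased marginals and finite moments.

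## 1 Introduction

Whether a person enters a study often depends on the variables being studied. Qiu et al. (2026a) showed that the average treatment effect (ATE) can remain identifiable even when selection depends on all of them. If every unit is included with probability at least some $d>0$, selection changes the density by a bounded factor, and such a factor cannot turn one Gaussian law into another. Their argument takes the causal order and the outcome family as given. They leave open whether the distributional assumptions can be relaxed, and whether the approach extends to causal discovery.

**Example 1.1 (Unknown direction).** A volunteer cohort records weekly exercise $X$ and a cardiovascular score $Y$. Exercise may change the level and the variability of the score, or poor health may change how much people exercise. Participation depends on both variables in an unknown way. The two explanations imply different effects of an exercise programme, so the direction must be settled before any effect is estimated.

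Without selection, a standard approach is to fit a location-scale model $Y=f(X)+\sigma(X)E$ in each direction. Its identifiability theory rests on differential equations for the log-density (Immer et al., 2023; Strobl and Lasko, 2023). These are unavailable here, because selection can give the density any smooth positive shape on any compact set. We show that the tails nevertheless determine the model, outside an explicit list of exceptions. Our contributions are the following.

**A complete classification for two variables.** For continuous mechanisms and light Weibull-type noise, Theorem 3.2 lists every model that selection bounded away from zero can reverse. The law of the cause is arbitrary, and the mechanisms need not be differentiable.

**A threshold at the Gaussian tail.** If both tail exponents exceed $2$, the reversible mechanisms are already reversible without selection. For noise exponents between $1$ and $2$ there are additional ones (Proposition 3.8).

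**Graphs and effects without a known order.** In the same model class, excluding exceptional edges identifies the whole graph and all mechanisms (Theorem 3.4). We derive consequences for treatment effects (Corollary 3.10) and a consistent procedure over countable unions of compact model classes (Proposition 4.1).

| | Causal order | Mechanisms | Selection |
|---|---|---|---|
| Immer et al. (2023) | learned | smooth location-scale | none |
| Zhang et al. (2016) | learned | smooth post-nonlinear | outcome only |
| Qiu et al. (2026a) | given | specified outcome families | truncation, or overlap |
| Qiu et al. (2026b) | learned | smooth additive noise | truncation |
| This paper | learned | continuous location-scale, light noise | any function with overlap |

*Table 1. Settings of the closest results. Appendix A reviews the literature.*

## 2 Notations and Definitions

Let $P$ be the population law and $S$ the inclusion indicator. Let $s$ be the probability that $S=1$ given all observed variables. The data follow $P^S=sP/\int s\,dP$.

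**Definition 2.1 (Overlap and comparability).** A measurable selection function $s$ has *overlap* if $s\ge d$ for some $d>0$, which need not be known. Two laws are *comparable*, written $P\asymp Q$, if $C^{-1}P\le Q\le CP$ for some finite $C$.

If two populations give the same selected law under selection functions with overlap, they are comparable. Conversely, suppose $P\asymp Q$ and $s$ has overlap. Then a small multiple of $s\,dP/dQ$ has overlap and turns $Q$ into $P^S$. Comparability is therefore exactly observational equivalence.

**Definition 2.2 (Noise).** A *potential* with exponents $q_+,q_->0$ is a continuous function $U:\mathbb R\to\mathbb R$, of class $C^1$ outside a compact set, such that $\pm U'(\pm t)$ is eventually positive and regularly varying of index $q_\pm-1$ as $t\to\infty$. A law is of *Weibull type* if it has density $e^{-U+O(1)}$ for a potential $U$. It is *light* if also $q_+,q_->1$.

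This restricts the tails and leaves the body of the law essentially free. Light laws include Gaussians, finite Gaussian mixtures, skew-normal laws, and densities proportional to $e^{-|t|^q}$ with $q>1$. They also include every *exponential-polynomial* law, meaning one whose log-density is a polynomial. The Laplace and logistic laws are of Weibull type with exponent $1$.

**Definition 2.3 (Location-scale model).** Let $Z$ be a possibly empty vector of baseline variables, such as covariates and a binary treatment, with an arbitrary law $P_Z$. For some causal order, here written $1,\dots,n$,
$$V_i=f_i(Z,V_{<i})+\sigma_i(Z,V_{<i})\,E_i .$$
The *mechanisms* $f_i$ and $\sigma_i>0$ are continuous, and $Z,E_1,\dots,E_n$ are independent. The model is *light* if every $E_i$ is light. Its graph has an edge $j\to k$ if $(f_k,\sigma_k)$ depends on $v_j$ on $\operatorname{supp}P_Z\times\mathbb R^n$.

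An increasing affine change of $E_i$ can be compensated in $(f_i,\sigma_i)$ without changing any variable or counterfactual. We call this a *recoding*.

**Definition 2.4 (Reversibility).** A *pair model* is $Y=f(X)+\sigma(X)E$, where $X$ has an arbitrary law on $\mathbb R$, $E$ is independent of $X$, and $f$ and $\sigma>0$ are continuous. It is *nontrivial* if $(f,\sigma)$ is not constant. A pair model with light noise is *reversible* if its law is comparable to that of some pair model $X=g(Y)+\tau(Y)E'$ with light noise.

## 3 Identifiability Conditions

Section 3.1 states the classification and its consequence for graphs. Section 3.2 gives concrete cases, and Section 3.3 relates them to earlier results. All proofs are in Appendix B.

### 3.1 A Classification of Reversible Models

A *two-piece power* of exponent $p$ is a function $\xi$ with $\xi(x)=k_+x^p$ for $x\ge0$ and $\xi(x)=k_-|x|^p$ for $x<0$, where $k_\pm>0$.

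**Definition 3.1 (Exceptional laws).** Let $\xi,\eta$ be two-piece powers of exponents $p,q>1$, let $L>0$, and put
$$H(x,y)=L\big[(1+\xi(x))(1+\eta(y))-a\,\xi'(x)-b\,\eta'(y)-c\,\xi'(x)\eta'(y)\big],$$
where the real constants $a,b,c$ satisfy
$$a=0\ \text{ if }p>2,\qquad b=0\ \text{ if }q>2,\qquad c=0\ \text{ unless }p=q\le2. \tag{1}$$
A *cross law* has density proportional to $e^{-H(x-x_0,\,y-y_0)}$ for some $x_0,y_0$. A law on $\mathbb R^2$ is *exceptional* if it is comparable to a cross law or to a nondegenerate Gaussian law.

**Theorem 3.2 (Characterization of reversibility).** A nontrivial pair model with light noise is reversible if and only if its law is exceptional. In more detail:

1. **(Sufficiency)** Every cross law is well defined. Every exceptional law is comparable to a pair model with light noise in each direction.
2. **(Necessity)** If the model is reversible, one of two cases holds.
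   - The scale $\sigma$ is constant, $f$ is affine, and both the noise law and the joint law are comparable to Gaussians.
   - The joint law is comparable to a cross law. After a recoding, the noise has density $e^{-L\eta+O(1)}$ and
$$\sigma(x_0+x)=(1+\xi(x))^{-1/q},\qquad f(x_0+x)=y_0+\frac{b+c\,\xi'(x)}{1+\xi(x)} . \tag{2}$$

**Discussion 3.3.** Selection adds a bounded term to the log-density, whereas a change in the location or scale of light noise adds an unbounded one. Letting $|y|\to\infty$ therefore gives exact constraints on the mechanisms. The exponent $2$ appears because, for $h\ne0$, the remainder $\eta(y-h)-\eta(y)+h\eta'(y)$ is bounded in $y$ exactly when $q\le2$. In that range, selection can disguise a tilt by $\eta'$ as a shift in location.

We now turn to graphs. Fix a causal order and an edge $j\to k$. Given $Z$ and all predecessors of $k$ other than $j$, the pair $(V_j,V_k)$ follows a pair model.

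> **Condition 1 (No exceptional edge).** For some causal order of the model and every edge $j\to k$, with positive probability this conditional pair model is nontrivial and its law is not exceptional.

**Theorem 3.4 (Identification of graph and mechanisms).** Let $M$ be a light model satisfying Condition 1. Let $M'$ be any light model on the same variables, with any causal order on $V$. Suppose they give the same selected law under selection functions with overlap. Then, after recoding $M'$, the mechanisms of $M$ and $M'$ agree on $\operatorname{supp}P_Z\times\mathbb R^n$, their graphs are equal, and their noise laws are comparable.

For two variables joined by an edge, without baseline variables, Condition 1 is also necessary for identifying the graph.

### 3.2 Identifiable and Non-Identifiable Scenarios

**Proposition 3.5 (Cases satisfying Condition 1).** A light model satisfies Condition 1 if each edge $j\to k$ has at least one of the following properties.

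1. No translate of $E_k$ has density $e^{-\eta+O(1)}$ for a two-piece power $\eta$.
2. We have $\inf\sigma_k>0$ and, for some value of the other arguments in their support, either $\sigma_k$ varies with $v_j$ or $f_k$ is not affine in $v_j$.
3. With positive probability over the other arguments, $f_k$ is unbounded and non-affine in $v_j$.

**Discussion 3.6.** The first case places no condition on the mechanisms. It covers, for instance, a mixture of two Gaussians with equal variances and different means. The other two cases allow any light noise, including Gaussian noise.

Some tail assumption is needed. If the noise has a Lipschitz log-density, replacing $f$ by $f+\sigma h$ with $h$ bounded and continuous gives a comparable law. Edges can then be created, and effects changed, without changing the data. For the same reason, the Laplace case of Qiu et al. (2026a, Proposition 3.5) needs the two scales to differ, as its proof assumes.

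Heteroscedasticity still reveals the direction under heavier tails, and under some selection mechanisms without overlap.

**Proposition 3.7 (Heavier tails and logistic selection).** Consider pair models in the two directions, with Weibull-type noise of any positive exponents. Let each selection function have the form $s_1(x)s_2(y)s_3(x,y)$, where all factors are positive and $\log s_3$ is a Lipschitz function plus a bounded function. Suppose the selected laws coincide and $\sigma$ is not constant. Then $f$ has the same finite limit at $\pm\infty$, and $\sigma(x)\propto(1+\xi(x-x_0))^{-1/q}$ for some $x_0$, some $q>0$ and some two-piece power $\xi$.

The next result shows that the classification differs from the one without selection.

**Proposition 3.8 (Mechanisms reversed by selection).** Let $1<q<2$ and
$$Y=\frac1{1+X^2}+(1+X^2)^{-1/q}E .$$
For suitable laws of $X$ and light $E$, this model is reversible. In contrast, suppose the noise densities in both directions are exactly of the form $e^{-U}$, for potentials with exponents above $1$. Then no choice of cause and noise laws makes its law equal to that of a backward pair model.

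**Discussion 3.9.** When $p,q>2$, (1) forces $a=b=c=0$, and the cross law is an exact pair model in both directions. The same is true for every $a,b,c$ when $\xi$ and $\eta$ are multiples of the square function. This is the known family with normal conditionals (Arnold et al., 1999), which appears as an exception in Khemakhem et al. (2021) and Immer et al. (2023).

### 3.3 Connections to Prior Work

Let the treatment $T$ be a coordinate of $(Z,V)$ and the outcome $Y$ a coordinate of $V$. Define $Y(t)$ by setting $T=t$, keeping the noises and the other baseline variables fixed. If $T$ is a baseline variable, assume this change keeps $Z$ in its support. Following Qiu et al. (2026a), s-ATE-sub and s-ATE-full are the means of $Y(1)-Y(0)$ in the selected and the full population. We assume these means exist.

**Corollary 3.10 (Treatment effects).** Let a light model satisfy Condition 1, and let selection have overlap. Among light models, each unit's $Y(t)$ is an identified function of its observed variables, so s-ATE-sub is identified. If $Z$ is absent or $P_Z$ is known, then the population law and s-ATE-full are identified in either of these cases:

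1. The model class is restricted to exponential-polynomial noise, of unknown degrees.
2. The population marginal of each $V_i$ is known, and all $f_i$ and $\sigma_i$ have finite moments of every order.

**Corollary 3.11 (Post-nonlinear models).** Let $Y=h(f(X)+\sigma(X)E)$, where $h$ is a homeomorphism of $\mathbb R$ and the inner pair model is nontrivial with light noise. A backward model of the same form, with light noise and a comparable law, exists if and only if some coordinatewise homeomorphism makes the law of $(X,Y)$ exceptional.

**Discussion 3.12.** Corollary 3.10 needs no causal order among the $V_i$, and its second case needs no parametric family. Corollary 3.11 complements Zhang et al. (2016): selection may depend jointly on cause and effect, at the price of overlap and light tails.

## 4 Estimation

Although identification comes from the tails, the graph can be learned consistently without knowing $d$. We omit $Z$ and fix the recoding by $f_i(0)=0$ and $\sigma_i(0)=1$. A sequence of models *converges* if it has a common order, its mechanisms converge locally uniformly, and its noise laws converge weakly.

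Let $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ be sequentially compact sets of light models. For example, take $f_i$ and $\log\sigma_i$ to be $m$-Lipschitz. Take the noise densities proportional to $e^{-U}$, where $U$ is a polynomial of even degree in $[2,2m]$ with coefficients in $[-m,m]$ and leading coefficient at least $1/m$.

Let $\mathcal K_m$ be the set of pairs $(M,R)$ where $M\in\mathcal M_m$ and $R$ is a law with $m^{-1}P_M\le R\le mP_M$. Metrize weak convergence by $\operatorname{dist}(R,R')=\sum_{k\ge1}2^{-k}|\int\varphi_k\,d(R-R')|$, for suitable continuous functions $|\varphi_k|\le1$.

> **Algorithm 1.** Input: the empirical law $\hat R_N$ of $N$ independent selected observations.
> 1. Find the least $m$ for which some $(M,R)\in\mathcal K_m$ has $\operatorname{dist}(R,\hat R_N)\le N^{-1/4}$. If there is none, return any model.
> 2. Among these pairs, return a model with the fewest edges.

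**Proposition 4.1 (Consistency).** Suppose selection has overlap, the true model is light and satisfies Condition 1, and its law is comparable to that of a member of $\bigcup_m\mathcal M_m$. Then, almost surely, the returned graph is correct for all large $N$, and the returned mechanisms converge locally uniformly to the true ones.

## 5 Conclusion

For location-scale models with light noise, unknown selection with overlap hides the direction of a pair only when its law is comparable to a Gaussian law or a cross law. Excluding these laws edge by edge identifies the graph, the mechanisms and the individual effects.

**Limitation and future work.** The results do not cover truncation or general hidden confounding. The classification requires exponents above one, and Condition 1 is shown to be necessary only for two variables. Algorithm 1 has no rate or running-time guarantee. Slow rates should be expected, since they are logarithmic even for a Gaussian mean (Ma et al., 2024).

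## References

- Arnold, B. C., Castillo, E., and Sarabia, J. M. (1999). *Conditional Specification of Statistical Models.* Springer.
- Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.
- Bareinboim, E., Tian, J., and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. *AAAI.*
- Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.
- Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Dai, H., Qiu, Y., Ng, I., Dong, X., Spirtes, P., and Zhang, K. (2025). Latent variable causal discovery under selection bias. *ICML.*
- Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22.
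- D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.
- Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics* 49.
- Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2008). Nonlinear causal discovery with additive noise models. *NIPS.*
- Immer, A., Schultheiss, C., Vogt, J., Schölkopf, B., Bühlmann, P., and Marx, A. (2023). On the identifiability and estimation of causal location-scale noise models. *ICML.*
- Khemakhem, I., Monti, R., Leech, R., and Hyvärinen, A. (2021). Causal autoregressive flows. *AISTATS.*
- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Peters, J., Mooij, J., Janzing, D., and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
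- Qiu, Y., Kovačević, F., Huang, S., Spirtes, P., and Locatello, F. (2026a). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
- Qiu, Y., Montagna, F., Huang, S., and Locatello, F. (2026b). Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075.
- Strobl, E. V. and Lasko, T. A. (2023). Identifying patient-specific root causes with the heteroscedastic noise model. *Journal of Computational Science* 72.
- Whitney, H. (1957). On functions with bounded nth differences. *J. Math. Pures Appl.* 36.
- Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *UAI.*
- Zhang, K., Zhang, J., Huang, B., Schölkopf, B., and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI.*

## A Related Works

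**Causal inference under selection bias.** Graphical criteria use conditional independences involving the selection variable (Bareinboim et al., 2014; Chen and Mooij, 2026). Bounded selection probabilities were studied by Aronow and Lee (2013), and with Gaussian outcomes by Ma et al. (2024) and Qiu et al. (2026a). The use of outcome tails to identify location and scale under selection is due to D'Haultfœuille and Maurel (2013). They take the direction as known and assume that selection becomes independent of the covariates for large outcomes. We do not require the selection probability to have a limit.

**Causal discovery.** Without selection, reversibility was studied for additive noise by Hoyer et al. (2008), for post-nonlinear models by Zhang and Hyvärinen (2009), and for location-scale models in the papers cited above. Gnecco et al. (2021) orient linear models using heavy tails. Our reduction from graphs to pairs by conditioning follows Peters et al. (2014). Under selection, Zhang et al. (2016) treat outcome-dependent mechanisms, Dai et al. (2025) linear mechanisms in Gaussian models, and Qiu et al. (2026b) truncation. Truncation preserves the score inside the observed region, whereas selection with overlap need not preserve it anywhere.

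## B Definitions and Proofs

### B.1 More Definitions and Tools

A positive measurable function $e$ is *regularly varying* of index $\rho$ if $e(\kappa t)/e(t)\to\kappa^\rho$ as $t\to\infty$, for each $\kappa>0$. We use the uniform convergence theorem and Karamata's theorem (Bingham et al., 1987, §1.5). For a potential $U$, as $t\to\pm\infty$ with $q=q_\pm$, they give
$$\frac{U'(\kappa t)}{U'(t)}\to\kappa^{q-1},\qquad \frac{U(\kappa t)}{U(t)}\to\kappa^q,\qquad tU'(t)\sim qU(t)\to\infty, \tag{R1}$$
locally uniformly in $\kappa>0$. If $q>1$, then $|U'(t)|\to\infty$. If $t_1/t$ and $t_2/t$ both tend to $\kappa>0$, the mean value theorem gives
$$U(t_1)-U(t_2)=(\kappa^{q-1}+o(1))\,U'(t)\,(t_1-t_2). \tag{R2}$$
A two-piece power $\eta$ of exponent $q\in(1,2]$ has a $(q-1)$-Hölder derivative, so
$$|\eta(y+h)-\eta(y)-h\eta'(y)|\le C|h|^q\quad\text{for all }y,h. \tag{R3}$$

The following fact is standard in de Haan's theory (Bingham et al., 1987, Ch. 3).

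**Lemma B.1.** Let $e$ be regularly varying of index $\rho\ne0$. Suppose $(D(tm)-D(m))/e(m)\to\Psi(t)\in\mathbb R$ as $m\to\infty$, for every $t\ge1$. Then $\Psi(t)=\alpha(t^\rho-1)$ for some $\alpha$.

*Proof.* Splitting the increment at $tm$ gives $\Psi(tt')=t^\rho\Psi(t')+\Psi(t)$. Exchanging $t$ and $t'$ gives $\Psi(t)(t'^\rho-1)=\Psi(t')(t^\rho-1)$. ∎

**Lemma B.2 (Whitney, 1957).** A continuous function on $\mathbb R$ with uniformly bounded $m$-th differences is a polynomial of degree less than $m$ plus a bounded function.

Whitney's bound on a compact interval does not depend on the interval. The statement on $\mathbb R$ follows by taking a convergent subsequence of the approximating polynomials.

### B.2 Proof of Theorems

**Proof sketch (Necessity in Theorem 3.2).** The leading order as $|y|\to\infty$ determines the scales. Comparing the two tails eliminates one unknown potential and determines the locations. Rescaling near $x_0$ then recovers the potentials up to bounded error. Two further expansions give the restrictions (1).

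#### Proof of Theorem 3.2

**Sufficiency.** A Gaussian law is a linear pair model in both directions. For a cross law, take $x_0=y_0=0$ and put $\lambda=(1+\xi)^{1/q}$, $G=b+c\xi'$ and $f=G/\lambda^q$. Under (1),
$$\eta\big(\lambda(x)(y-f(x))\big)=(1+\xi(x))\eta(y)-G(x)\eta'(y)+O(1). \tag{B.1}$$
Indeed, if $q>2$, then $G=0$ and the identity is exact. If $q\le2$, (R3) bounds the error by $C\lambda^q|f|^q=C|G|^q(1+\xi)^{1-q}$. This is bounded when $c=0$, and also when $p=q$. Hence
$$H(x,y)=L\big(\xi(x)-a\xi'(x)\big)+L\eta\big(\lambda(x)(y-f(x))\big)+O(1).$$
So $e^{-H}$ is integrable. The cross law is comparable to the pair model with mechanisms (2), noise density proportional to $e^{-L\eta}$, and cause density proportional to $e^{-L(\xi-a\xi')}/\lambda$. Definition 3.1 is symmetric in the two variables, which gives the backward model.

**Necessity.** Let the backward model be $X=g(Y)+\tau(Y)E'$. Let $U,W$ be potentials of $E,E'$, and put $\lambda=1/\sigma$ and $\mu=1/\tau$. In each model the effect has a positive density, so by comparability both causes do. The negative log-densities are therefore, up to bounded terms, the two sides of
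$$A(x)+U\big(\lambda(x)(y-f(x))\big)=B(y)+W\big(\mu(y)(x-g(y))\big)+O(1)\quad\text{a.e.}, \tag{B.2}$$
for measurable $A,B$. Define the continuous function
$$\Gamma(x,y)=U\big(\lambda(x)(y-f(x))\big)-W\big(\mu(y)(x-g(y))\big).$$
Mixed differences remove $A$ and $B$. Thus, for some $K$,
$$|\Gamma(x,y)-\Gamma(x',y)-\Gamma(x,y')+\Gamma(x',y')|\le K. \tag{B.3}$$
This holds almost everywhere, and hence everywhere by continuity. Each argument below has a *mirror image* with the two variables exchanged. Steps 1–5 treat nonconstant $\lambda$, and Step 6 treats constant $\lambda$.

**Step 1: the scales.** This step uses only that the exponents are positive, and that each of the functions $\Gamma(x,\cdot)-\Gamma(x',\cdot)$ and $\Gamma(\cdot,y)-\Gamma(\cdot,y')$ is bounded.

Let $y\to\pm\infty$ and write $q=q_\pm$, $\mu=\mu(y)$, $g=g(y)$. By (R1),
$$\frac{W(\mu(x-g))-W(\mu(x'-g))}{U(y)}\longrightarrow\lambda(x)^q-\lambda(x')^q . \tag{B.4}$$
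The limit is nonzero for some $x,x'$. Take a sequence of such $y$ along which $g\to x_0\in[-\infty,\infty]$.

Suppose $x_0$ is infinite. Then $\mu|g|\to\infty$, since otherwise the numerator is bounded along a subsequence. By (R2), the numerator is $(1+o(1))\,\mu W'(-\mu g)(x-x')$. So $\lambda^q$ is affine, nonconstant and positive on $\mathbb R$, which is impossible.

Hence $x_0$ is finite. Also $\mu\to\infty$, again because the numerator cannot have a bounded subsequence. For $x\ne x_0$, (R1) gives
$$W(\mu(x-g))\sim W(\pm\mu)\,|x-x_0|^{p_\pm},$$
where the sign is that of $x-x_0$ and $p_\pm$ are the exponents of $W$. Taking $x,x'$ on the same side of $x_0$ in (B.4) shows that $W(\pm\mu)/U(y)$ converges to some $k_\pm\in[0,\infty)$. By (B.4) and continuity,
$$\lambda(x)^q=\lambda(x_0)^q+k_\pm|x-x_0|^{p_\pm},\qquad (k_+,k_-)\ne(0,0).$$
Here $x_0$ is the only boundary point of the set of minimizers of $\lambda$. It therefore depends neither on the sequence nor on the tail. We conclude that $g(y)\to x_0$ and $\mu(y)\to\infty$ as $|y|\to\infty$.

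In particular $\mu$ is nonconstant. The mirror argument gives $f(x)\to y_0$ and $\lambda(x)\to\infty$ as $|x|\to\infty$, so both $k_\pm$ are positive. As $x\to+\infty$, both $\lambda^{q_+}$ and $\lambda^{q_-}$ are of order $x^{p_+}$. Hence $q_+=q_-=:q$, and likewise $p_+=p_-=:p$.

Translate the variables and rescale the noises so that $x_0=y_0=0$ and $\lambda(0)=\mu(0)=1$. For the normalized functions we have shown
$$\lambda^q=1+\xi,\qquad \mu^p=1+\eta,\qquad \frac{W(\mu(y))}{U(y)}\to\xi(1)\ \text{ as }|y|\to\infty, \tag{B.5}$$
where $\xi,\eta$ are two-piece powers of exponents $p,q$. Both $f$ and $g$ vanish at infinity.

**Step 2: the locations.** From now on $p,q>1$. For $y>0$, let $y^*=-\kappa y$ be the negative point with $\eta(y^*)=\eta(y)$; here $\kappa$ is a constant. Then $\mu(y^*)=\mu(y)$, and $\delta:=g(y^*)-g(y)\to0$ as $y\to\infty$.

The $W$-terms of $\Gamma(x,y)$ and $\Gamma(x+\delta,y^*)$ are equal. By (B.3), $\Gamma(x,y)-\Gamma(0,y)$ is bounded in $y$, locally uniformly in $x$. So for fixed $x$,
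$$U\big(\lambda(x)(y-f(x))\big)-U\big(\lambda(x+\delta)(y^*-f(x+\delta))\big)=\Gamma(0,y)-\Gamma(0,y^*)+O(1). \tag{B.6}$$
Put $G=f\lambda^q$ and $e(y)=U'(y)-U'(y^*)$. The function $e$ is a sum of two eventually positive, regularly varying functions of index $q-1$. It is thus regularly varying of that index and tends to infinity. By (R2) and $\lambda^{q-1}\lambda'=\xi'/q$, the two terms on the left of (B.6) are
$$U(\lambda(x)y)-G(x)U'(y)+o(e)$$
and
$$U(\lambda(x)y^*)-G(x)U'(y^*)+\tfrac1q\,\delta\,y^*U'(y^*)\big(\xi'(x)+o(1)\big)+o(e).$$
Let $D(t)=U(t)-U(-\kappa t)$ and $\gamma(y)=\delta\,y^*U'(y^*)/(q\,e(y))$. Dividing (B.6) by $e(y)$ gives
$$\frac{D(\lambda(x)y)}{e(y)}-G(x)-\gamma(y)\big(\xi'(x)+o(1)\big)=C(y)+o(1), \tag{B.7}$$
where $C(y)$ does not depend on $x$.

Subtract (B.7) at two points of opposite sign with equal values of $\lambda$. The $D$-terms cancel and the values of $\xi'$ differ. Hence $\gamma(y)$ has a finite limit, which we call $-c$. Now subtract (B.7) at $x$ and at $0$:
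$$\frac{D(\lambda(x)y)-D(y)}{e(y)}\to G(x)-G(0)-c\,\xi'(x).$$
Since $\lambda$ takes every value in $[1,\infty)$, Lemma B.1 yields $G=\alpha\lambda^{q-1}+b+c\xi'$ for some $\alpha,b$. Together with the mirror argument, this gives
$$f=\frac{\alpha}{\lambda}+\frac{b+c\,\xi'}{1+\xi},\qquad g=\frac{\alpha'}{\mu}+\frac{a+c'\eta'}{1+\eta}.$$

We check that $c'=c$. Put $\ell(y)=U(y)/\eta(y)$. By (R1), $U'\sim\ell\eta'$ in both tails, and by (B.5), $\ell(y^*)\sim\ell(y)$. Therefore
$$e(y)\sim\ell(y)\big(\eta'(y)-\eta'(y^*)\big),\qquad \tfrac1q\,y^*U'(y^*)\sim\ell(y)\mu(y)^p.$$
The formula for $g$ gives $\delta=c'(\eta'(y^*)-\eta'(y))/\mu(y)^p$. So $\gamma\to-c'$, as required.

Replace $U$ by $U(\cdot-\alpha)$ and $W$ by $W(\cdot-\alpha')$, and drop the terms $\alpha/\lambda$ and $\alpha'/\mu$. This recoding leaves $\Gamma$ unchanged, and now
$$f=\frac{G}{1+\xi},\quad G=b+c\xi',\qquad g=\frac{a+c\eta'}{1+\eta}. \tag{B.8}$$

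**Step 3: the potentials.** Let $y\to+\infty$ and put $\omega=\eta'(y)/\mu^{p-1}$. This is asymptotic to a positive multiple of $y^{q/p-1}$. Put $\psi=\mu g=c\omega+o(1)$.

Fix $t,t'\in\mathbb R$ and take $x=(t+\psi)/\mu$ and $x'=(t'+\psi)/\mu$. Both points tend to $0$, and the corresponding arguments of $W$ are $t$ and $t'$. By (B.3) with $y'=0$ and the continuity of $\Gamma(\cdot,0)$,
$$|W(t)-W(t')-\Delta|\le K+o(1), \tag{B.9}$$
where $\Delta=U(\lambda(x)(y-f(x)))-U(\lambda(x')(y-f(x')))$.

The arguments of $U$ have the form $\lambda y-G\lambda^{1-q}$ and are asymptotic to $y$. Their difference is
$$(1+o(1))\,\tfrac yq\,\big(\xi(x)-\xi(x')\big)-(1+o(1))\,c\,\big(\xi'(x)-\xi'(x')\big).$$
Here the variation of $\lambda^{1-q}$, which is $O(|\xi(x)-\xi(x')|)$, has been absorbed in the first term. Apply (R2), the homogeneity of $\xi$, and $y\eta'(y)/q=\eta(y)\sim\mu^p$. We obtain
$$\frac{\Delta}{\ell(y)}=(1+o(1))\big[\xi(t+\psi)-\xi(t'+\psi)\big]-(1+o(1))\,c\omega\big[\xi'(t+\psi)-\xi'(t'+\psi)\big]. \tag{B.10}$$

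Suppose $c=0$ or $q\le p$. Then $c\omega$ and $\psi$ have a common finite limit $\theta$, which is zero if $c=0$. The right side of (B.10) tends to $\Phi(t)-\Phi(t')$, where
$$\Phi(t)=\xi(t+\theta)-\theta\,\xi'(t+\theta).$$
Take $t'=0$ and one $t$ with $\Phi(t)>\Phi(0)$ and $W(t)-W(0)>K+1$. By (B.9), $\ell(y)$ eventually stays in a compact subset of $(0,\infty)$. If $L$ is a subsequential limit, then
$$\big|W(t)-W(0)-L(\Phi(t)-\Phi(0))\big|\le K\quad\text{for all }t. \tag{B.11}$$
The mirror statement is that, if $c=0$ or $p\le q$, then
$$U(t)=\tilde L\big[\eta(t+\tilde\theta)-\tilde\theta\,\eta'(t+\tilde\theta)\big]+O(1), \tag{B.12}$$
with $\tilde L>0$, and $\tilde\theta=0$ if $c=0$. Note that (B.12) implies $\ell(y)\to\tilde L$. So $L=\tilde L$ whenever both statements apply.

**Step 4: if (B.12) holds and $q>2$, then $b=c=0$.** Since $\eta''(t)\to\infty$ as $t\to\infty$, (B.12) gives
$$U(t)/\tilde L=\eta(t)-\tfrac12\tilde\theta^2\eta''(t)+o(\eta''(t)).$$
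Fix $z>0$, put $x=z+g(y)$, and let $y\to+\infty$. In the next two displays, $\eta,\eta',\eta''$ are evaluated at $y$. Expanding $\eta(y-f(x))$ gives
$$\frac{U(\lambda(x)(y-f(x)))}{\tilde L}=(1+\xi(x))\eta-G(x)\eta'+\Big[\frac{G(z)^2}{2\lambda(z)^q}-\frac{\tilde\theta^2}{2}\lambda(z)^{q-2}+o(1)\Big]\eta''.$$
By (B.8), $g=cq/y+o(1/y)$ and $\eta g-c\eta'=a-g=O(1)$. Expanding around $z$ therefore gives
$$\begin{aligned}\xi(x)\eta-c\xi'(x)\eta'&=\xi(z)\eta+(\eta g-c\eta')\xi'(z)+\big(\tfrac12\eta g^2-c\eta'g\big)\xi''(z)+o(\eta'')\\&=\xi(\mu z)-\frac{c^2q}{2(q-1)}\,\xi''(z)\,\eta''+o(\eta'').\end{aligned}$$
On the other hand, $U(\lambda(x)(y-f(x)))=W(\mu z)+\Gamma(0,y)+O(1)$. With $D=W/\tilde L-\xi$, it follows that
$$\frac{D(\mu z)-D(\mu)}{\eta''(y)}\to\Psi(z)-\Psi(1),$$
where
$$\Psi=\frac{G^2}{2(1+\xi)}-\frac{\tilde\theta^2}{2}(1+\xi)^{1-2/q}-\frac{c^2q}{2(q-1)}\,\xi''.$$
The function $\mu(y)$ takes all large values, and $\eta''(y)$ is asymptotic to a positive multiple of $\mu^\rho$, where $\rho=p(q-2)/q>0$. By Lemma B.1, $\Psi(z)-\Psi(1)=\alpha(z^\rho-1)$ for some $\alpha$ and all $z\ge1$.

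On the positive axis, $\xi(z)=kz^p$. Both sides of the identity extend holomorphically to the sector $|\arg z|<\pi/p$, where $1+kz^p$ avoids $(-\infty,0]$. So the identity holds throughout the sector.

Let $z$ tend to the boundary point $z_0=k^{-1/p}e^{i\pi/p}$, at which $1+kz^p$ vanishes. All terms other than $G^2/(2(1+\xi))$ remain bounded, so $G$ must tend to zero. Hence
$$0=b+cpk\,z_0^{p-1}=b-cp/z_0 .$$
Since $p>1$, the number $z_0$ is not real. Thus $b=c=0$.

**Step 5: conclusion for nonconstant scale.** By symmetry, assume $p\le q$. Then (B.12) holds and $\ell(y)\to\tilde L$.

Suppose $c\ne0$. Step 4 gives $q\le2$. If $p<q$, then $|\psi|\to\infty$ and $c\omega\sim\psi$. Take $t=1$ and $t'=0$ in (B.10), and use $\psi\xi''(\psi)=(p-1)\xi'(\psi)$. This gives
$$\Delta=\tilde L\,(2-p+o(1))\,\xi'(\psi),$$
which is unbounded and contradicts (B.9). Thus $c=0$ unless $p=q\le2$.

Both (B.11) and (B.12) now apply. Either $\theta=\tilde\theta=0$, or both exponents are at most $2$ and (R3) applies. In each case,
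$$U=L\eta+O(1),\qquad W=L\xi+O(1).$$
Step 4 gives $b=0$ if $q>2$, and its mirror image gives $a=0$ if $p>2$. This proves (1), while (2) follows from (B.5) and (B.8).

By (B.1), the left side of (B.2) is $H(x,y)+\tilde A(x)+O(1)$ for some $\tilde A$. Likewise the right side is $H(x,y)+\tilde B(y)+O(1)$. Fixing a typical $y$ shows that $\tilde A$ is essentially bounded. The law is therefore comparable to a cross law.

**Step 6: constant scale.** If $\mu$ were nonconstant, the mirror of Step 1 would give $\lambda\to\infty$. So we may normalize $\lambda=\mu=1$, and $f$ is nonconstant. By (B.3) and (R2), as $y\to\infty$,
$$\frac{W(x-g(y))-W(x'-g(y))}{U'(y)}\to f(x')-f(x).$$
Since $U'(y)\to\infty$, this forces $|g(y)|\to\infty$. The numerator is then $(1+o(1))W'(-g(y))(x-x')$, so $f$ is affine. As $g$ is nonconstant, it too is affine by the mirror argument. After recoding, $\Gamma(x,y)=U(y-\alpha x)-W(x-\beta y)$ with $\alpha\beta\ne0$.

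Suppose $\alpha\beta=1$. Then $\Gamma$ is a function of $y-\alpha x$, with bounded second differences by (B.3). By Lemma B.2 it is affine plus bounded, and by (B.2) so is $A$. This is impossible, because $e^{-A}$ is integrable.

Thus $\alpha\beta\ne1$. Take one more difference of the mixed difference in (B.3), in the direction $(\beta,1)$. This removes $W$ and shows that all third differences of $U$ are bounded by $2K$. The direction $(1,\alpha)$ does the same for $W$. By Lemma B.2, both potentials are quadratic plus bounded, and by (B.2) so is $A$. The noise density and the joint density are therefore comparable to exponentials of quadratic polynomials. Integrability makes these nondegenerate Gaussian densities. ∎

#### Proof of Theorem 3.4

The population laws are comparable, and hence so are their marginals. Their conditional laws are then comparable almost surely, with a uniform constant. We argue by induction on $n$, the case $n=0$ being empty.

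Number the variables in the order given by Condition 1. Let $\pi_i$ be the conditional density of $V_i$ given $(Z,V_{<i})$ in $M$. Let $j$ be the last variable in the order of $M'$.

*The node $j$ has no child in $M$.* Otherwise, let $k$ be its last child. Fix $Z$ and all variables except $(x,y)=(v_j,v_k)$. The density of $M$ given $Z$ is
$$\Big(\prod_{i<k}\pi_i\Big)\cdot\pi_k\cdot\Big(\prod_{i>k}\pi_i\Big).$$
The last factor is positive and does not involve $x$. For almost every fixed value, the product of the first two factors is proportional to the density of the conditional pair model in Condition 1.

The density of $M'$ is a function of $y$ times a location-scale density in $x$. Divide both densities by $\prod_{i>k}\pi_i$. The quotients remain comparable, so both are integrable, and the second is proportional to the density of a backward pair model. Thus the conditional pair model is almost surely reversible. By Theorem 3.2, it is almost surely trivial or has an exceptional law. This contradicts Condition 1.

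*The mechanisms of $j$ agree.* Let $u$ denote all other variables. Since $j$ has no child in either model, the laws of $f_j(u)+\sigma_j(u)E_j$ and $f'_j(u)+\sigma'_j(u)E'_j$ are comparable for almost every $u$. Here primes refer to $M'$. Hence the law of $E_j'$ is comparable to that of $J_u(E_j)$, where
$$J_u(t)=\frac{f_j(u)-f'_j(u)+\sigma_j(u)t}{\sigma'_j(u)} .$$
For two such values $u,\tilde u$, write $J_u^{-1}J_{\tilde u}(t)=\kappa t+\delta$, with $\kappa>0$. Then $U(\kappa t+\delta)-U(t)$ is bounded, where $U$ is a potential of $E_j$. By (R1), $\kappa=1$. By (R2) and $U'\to\infty$, $\delta=0$.

So $J_u$ is almost surely one fixed map, and by continuity it is fixed on the whole support. After this recoding, the mechanisms of $j$ agree and its noise laws are comparable. Removing $j$ leaves two comparable models on $n-1$ variables, the first of which satisfies Condition 1. This completes the induction.

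For the last assertion, a failure of Condition 1 means that the joint law is exceptional. The backward model built in the sufficiency proof has a cause law that is Gaussian or, up to translation, proportional to $e^{-L(\eta-b\eta')}(1+\eta)^{-1/p}$. Both laws are light. It is therefore a light model with a comparable law and a different graph. ∎

### B.3 Proof of Propositions

**Proof of Proposition 3.5.** By Theorem 3.2, a nontrivial pair model with an exceptional law has noise of the kind excluded in case 1. Moreover, either its scale is constant and its location is affine, or it satisfies (2). In the latter case $\inf\sigma=0$ and $f$ is bounded. Each listed property rules out both possibilities.

It remains to check that this happens with positive probability in cases 1 and 2. By continuity, being nonconstant or non-affine in $v_j$ is an open condition on the other arguments. A nonempty relatively open subset of their support has positive probability. ∎

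**Proof of Proposition 3.7.** The selection functions are positive, so the two population laws are mutually absolutely continuous and both causes have positive densities. Mixed differences of the log-densities remove $s_1$, $s_2$ and the cause densities. This leaves (B.3) with $K$ replaced by
$$C\big(1+\min(|x-x'|,|y-y'|)\big).$$
That bound supplies the hypothesis of Step 1, whose conclusion is the claim. ∎

**Proof of Proposition 3.8.** For reversibility, apply the sufficiency construction with $\xi(x)=x^2$, $\eta(y)=|y|^q$, $L=b=1$ and $a=c=0$.

Now suppose the forward and backward laws are equal, with noise densities exactly $e^{-U}$ and $e^{-W}$. Then (B.3) holds with $K=0$. In Step 1 we have $x_0=y_0=0$. If $\tilde q$ is the exponent of $U$, (B.5) reads $(1+x^2)^{\tilde q/q}=1+\xi(x)$. Letting $x\to0$ gives $p=2$. Letting $x\to\infty$ then gives $\tilde q=q$, so $\xi(x)=x^2$.

In Step 2 we have $G=1$. The functions $\lambda^{q-1},1,\xi'$ are linearly independent, so $\alpha=c=0$. Since $K=0$, (B.11) and its mirror image show that $U-L\eta$ and $W-L\xi$ are constant. Equation (B.3) with $y=1/2$ and $y'=2$ then says that
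$$(1+x^2)\big[\eta(\tfrac12-f(x))-\eta(2-f(x))\big]$$
is a polynomial in $x$. But $f(1)=1/2$, $f'(1)\ne0$ and $q<2$, so this function is not twice differentiable at $x=1$. ∎

**Proof of Proposition 4.1.** The argument follows the idea of Dembo and Peres (1994) of testing over increasing closed sets. Convergence of models implies weak convergence of their laws. The bound $R\le mP_M$ gives tightness, and both inequalities defining $\mathcal K_m$ pass to weak limits. So $\mathcal K_m$ is sequentially compact.

Let $R^*$ be the true selected law. We have $\mathbb E\operatorname{dist}(\hat R_N,R^*)\le N^{-1/2}$, and changing one observation changes this distance by at most $2/N$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $\operatorname{dist}(\hat R_N,R^*)\le N^{-1/4}$ for all large $N$.

Let $m^*$ be the least level at which $R^*$ occurs in $\mathcal K_m$. It is finite by assumption. By compactness, the laws at lower levels are at positive distance from $R^*$, so the algorithm eventually chooses $m^*$.

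Every limit point of the chosen pairs has the form $(M,R^*)\in\mathcal K_{m^*}$. By Theorem 3.4 and the normalization, every pair of this form has the true mechanisms. Hence the estimated mechanisms converge, and every true edge is eventually present. A pair with exactly the true edges is eventually feasible, so the second step of the algorithm admits no other edge. ∎

### B.4 Proof of Corollaries

**Proof of Corollary 3.10.** By Theorem 3.4, any competing model has the same mechanisms after recoding. These determine each unit's noises $(V_i-f_i)/\sigma_i$, and hence its $Y(t)$. Averaging under the selected law gives s-ATE-sub.

For the population law, it remains to identify the noise laws. In case 1, two comparable exponential-polynomial densities have a log-ratio that is a bounded polynomial, so they are equal.

In case 2, suppose inductively that the law of $(Z,V_{<i})$ is identified. For each $r\ge1$,
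$$\mathbb E V_i^r=\sum_{l=0}^r\binom rl\,\mathbb E\big[f_i^{\,r-l}\sigma_i^l\big]\,\mathbb E E_i^l .$$
Since $\mathbb E\sigma_i^r>0$, these equations determine all moments of $E_i$. A light law has a finite moment generating function, so its moments determine it. This identifies the law of $(Z,V_{\le i})$. ∎

**Proof of Corollary 3.11.** Suppose $X=k(g(Y)+\tau(Y)E')$ has a comparable law. Then $(k^{-1}(X),h^{-1}(Y))$ follows a nontrivial reversible pair model with continuous mechanisms $f\circ k$ and $\sigma\circ k$. Its law is exceptional by Theorem 3.2. Conversely, an exceptional law is comparable to a backward pair model. Applying the inverse coordinatewise homeomorphism gives a backward post-nonlinear model and preserves comparability. ∎
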